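# The Sample Complexity of Mixed Logit Models with Unrestricted Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question in learning from choice data is how many observations are needed when the population contains an unknown, possibly infinite, number of preference types. We answer it for mixed logit and other random-coefficient models. Given $n$ choices among $J$ alternatives with $d\ge 8$ attributes, the distribution-free minimax risk is $\sqrt{Jd\log(nJ/d)/n}$ up to universal constants, whenever this quantity is at most one. This holds for squared Hellinger distance, Kullback–Leibler divergence, and excess log loss under misspecification. Unpenalized maximum likelihood attains the Hellinger rate, however many types it fits. For binary logit with Gaussian attributes and tastes in the unit ball, we show that the minimax squared error is $n^{o(1)}\min\{(\log n)^{d/2}/n,\sqrt{d/n}\}$. The nearly parametric rate of fixed dimension therefore gives way to the slow rate at $d\approx\log n/\log\log n$. The upper bounds treat a choice model as a two-layer network whose output weights have unit $L_1$ norm, and combine norm-based and dimension-based complexity analysis.

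**Index Terms:** Discrete choice; Maximum likelihood; Minimax risk; Mixed logit; Model complexity; Preference learning.

## I. Introduction

Mixed logit is a standard model for learning the preferences of a diverse population. Each individual has a vector of tastes and picks the alternative of highest utility, up to noise. The distribution of tastes is unknown. When that distribution is unrestricted and the attributes are rich enough, the model approximates essentially any random utility model (McFadden and Train, 2000). With two alternatives, it is a mixture of Bradley–Terry models with linear rewards.

We ask what this flexibility costs in data. To our knowledge, the minimax risk for predicting choices has not been determined as a function of the sample size $n$, the number of attributes $d$, and the menu size $J$. Nor has it been known whether maximum likelihood is optimal.

A related practical difficulty is choosing the number of types. The maximum likelihood estimator may use a number of types that grows with $n$, so counting its parameters is of little help. Li, Gu and Ding (2020) faced the same difficulty with the number of neurons in a two-layer network. They controlled the output layer through its $L_1$ norm and a single neuron through its dimension, obtaining a complexity bound free of the width. A binary mixed logit model is exactly such a sigmoid network, and its $L_1$ constraint holds automatically because the output weights are population shares. We carry this method over to the log loss and to large menus.

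We make three contributions.

1. We prove risk bounds of order $\sqrt{Jd\log(nJ/d)/n}$ with no condition on the attributes, the tastes, or the smallest choice probability. The Hellinger bound covers every fitted mixture whose likelihood is nearly as large as that of the truth.
2. We prove a lower bound that matches in $n$, $d$ and $J$, including the logarithm. Observing several choices per individual improves the worst-case rate by at most a logarithmic factor.
3. For binary logit with Gaussian attributes and bounded tastes, we find the minimax exponent for every growth rate of $d$.

**Related work on choice models.** Ichimura and Thompson (1998) proved consistency of nonparametric maximum likelihood for binary random-coefficient models, and Gu and Koenker (2022) studied its computation through hyperplane arrangements. Gautier and Kitamura (2013) and Fox, Kim and Yang (2016) obtained rates for other estimators in fixed dimension. Li, Zhang and Bing (2026) recently studied maximum likelihood for binary logistic mixtures, and we claim no priority for upper bounds in that special case. Chierichetti, Kumar and Tomkins (2021) used sampling to approximate random utility models by small mixtures.

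**Related work on mixture estimation.** The closest upper bounds are those of Li and Barron (1999), who balance terms of the form $1/m$ and $md\log n/n$ over a selected number $m$ of components, and of Rakhlin, Panchenko and Mukherjee (2005), who remove $m$ from the estimation term. Both require bounded density ratios, which fail for unrestricted tastes. Van de Geer (1996) treats maximum likelihood through the entropy of convex hulls. Bilodeau, Foster and Roy (2023) reduce conditional density estimation to empirical Hellinger entropy, up to logarithms. Lower bounds for other classes appear in Klusowski and Barron (2017), for signed ridge combinations, and in Kim and Guntuboyina (2022), for Gaussian location mixtures in fixed dimension.

Several of our tools are classical. Sampling from a convex combination is Maurey's argument, as used by Barron (1993) and Schapire et al. (1998). Theorem 3.2 uses the progressive mixture rule (Yang and Barron, 1999; Catoni, 2004) with a design-dependent prior (see Qian, Rakhlin and Zhivotovskiy, 2024). The lower bounds draw on superimposed codes (Kautz and Singleton, 1964) and the van Trees method (Gill and Levit, 1995).

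## II. Problem Formulation

### A. Model and evaluation

A menu $X=(x_1,\dots,x_J)$ consists of $J\ge2$ vectors in $\mathbb R^d$. An individual with taste $w\in\mathbb R^d$ chooses
$$y=\arg\max_{j\le J}\,(w^\top x_j+\varepsilon_j),$$
with ties going to the smallest index. The shock vector $\varepsilon$ is independent of $(X,w)$ and has an arbitrary known law. Independent Gumbel shocks give logit, Gaussian shocks give probit, and $\varepsilon=0$ is allowed.

Write $p_w(y|X)$ for the choice probability. For a distribution $G$ of tastes, put
$$p_G(y|X)=\int p_w(y|X)\,G(dw).$$
Let $\mathcal P_r$ contain the $p_G$ for which $G$ has at most $r$ support points, and let $\mathcal P_\infty$ contain all $p_G$.

We observe independent copies $(X_i,y_i)$, $i\le n$, of $(X,y)$. The law $\mu$ of $X$ is unknown. The population and empirical log losses are
$$L(p)=-\mathbb E\log p(y|X),\qquad L_n(p)=-\frac1n\sum_{i=1}^n\log p(y_i|X_i).$$
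The squared Hellinger distance is
$$h^2(p,q)=\mathbb E_{X}\sum_{y}\big(\sqrt{p(y|X)}-\sqrt{q(y|X)}\big)^2 .$$
The divergence $\mathrm{KL}(p,q)$ is likewise averaged over $X$. Recall that $h^2\le \mathrm{KL}$.

### B. Notation

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, whose value may change between lines, and $a\asymp b$ if also $b\lesssim a$. Let $[K]=\{1,\dots,K\}$ and $\sigma(u)=1/(1+e^{-u})$. We assume $n\ge d$ throughout and set
$$\Lambda=\log\frac{nJ}{d},\qquad \psi_\infty=\sqrt{\frac{Jd\Lambda}{n}},\qquad \psi_r=\min\Big\{\frac{rd\Lambda}{n},\ \psi_\infty\Big\}.$$

### C. Assumptions and classical results

Each assumption applies only where it is cited.

**Assumption 1.** The conditional law $p_*$ of $y$ given $X$ belongs to $\mathcal P_\infty$.

**Assumption 2.** The model is binary logit, $x=x_1-x_2\sim\mathcal N(0,I_d)$, and $G$ is supported on the Euclidean unit ball. The first alternative is thus chosen with probability $f_G(x)=\int\sigma(w^\top x)\,G(dw)$.

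We use three published results.

**Fact 1 (Fano).** Let $\omega$ be uniform on a finite set $\Omega$, let the data have law $P_\omega$, and let $P_0$ be any law. Every estimator of $\omega$ errs with probability at least $1-\{\max_\omega \mathrm{KL}(P_\omega,P_0)+\log2\}/\log|\Omega|$.

**Fact 2 (Györfi et al., 2002, Theorem 11.3).** Suppose responses lie in $[0,1]$ and have regression function $f$. Truncated least squares over a linear space $\mathcal V$ satisfies
$$\mathbb E\|\hat f-f\|^2\lesssim \frac{\dim(\mathcal V)\log(en)}{n}+\inf_{g\in\mathcal V}\|g-f\|^2,$$
where $\|\cdot\|$ is the $L_2$ norm of the design.

**Fact 3 (Andrews and Mallows, 1974; Stefanski, 1991).** If $\Phi$ is the standard normal distribution function, then $\sigma(u)=\mathbb E\,\Phi(u/(2\zeta))$, where $\zeta$ has the Kolmogorov law
$$\mathbb P(\zeta\le z)=\frac{\sqrt{2\pi}}{z}\sum_{i\ge1}e^{-(2i-1)^2\pi^2/(8z^2)}.$$

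### D. Model complexity

We treat the two layers of the model separately. For the mixing layer, let $\mathcal Q_m$ be the class of add-one mixtures
$$q(y|X)=\frac{1+\sum_{l=1}^m p_{w_l}(y|X)}{m+J},\qquad w_1,\dots,w_m\in\mathbb R^d. \tag{1}$$

**Lemma 2.1 (Norm-based step).** *Draw $w_1,\dots,w_m$ independently from $G$ and form $q$ by (1). For every $(X,y)$,*
$$\mathbb E\log\frac{p_G(y|X)}{q(y|X)}\le\frac Jm .$$
*Consequently $\mathbb E\,h^2(p_G,q)\le J/m$.*

**Lemma 2.2 (Dimension-based step).** *Fix $N\ge d$ menus and $\tau\in(0,1)$. There is a set $\mathcal W\subset\mathbb R^d$ with $\log|\mathcal W|\lesssim d\log\{NJ/(d\tau)\}$ such that every $w\in\mathbb R^d$ has some $w'\in\mathcal W$ with*
$$\max_{i\le N,\,y\le J}|p_w(y|X_i)-p_{w'}(y|X_i)|\le\tau.$$

Both proofs are in Appendix A. The first lemma uses only that $G$ has mass one. It holds at every outcome, however unlikely, so no truncation of the log loss is needed. The second does not involve the size of the tastes or attributes.

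## III. Main Results

### A. Distribution-free risk bounds

**Theorem 3.1 (Maximum likelihood).** *Under Assumption 1, with probability at least $1-\delta$, every $p\in\mathcal P_\infty$ satisfies*
$$h^2(p,p_*)\le 6\{L_n(p)-L_n(p_*)\}+C\Big\{\psi_\infty+\frac{\log(2/\delta)}n\Big\}.$$
*In particular, $\mathbb E\,h^2(\hat p,p_*)\lesssim\psi_\infty$ for any estimator $\hat p\in\mathcal P_\infty$ with $L_n(\hat p)\le\inf_{\mathcal P_\infty}L_n+\psi_\infty$.*

The proof is in Appendix B. The number $m$ in (1) appears only in the analysis, so the estimator needs no penalty and no selection of the number of types.

Maximum likelihood can assign a vanishing probability to a possible choice. We therefore use a different estimator for the log loss. It needs no model assumption and adapts to $r$.

**Theorem 3.2 (Excess log loss).** *There is an estimator $\hat p$ such that, for every law of $(X,y)$ and every $1\le r\le\infty$,*
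$$\mathbb E\,L(\hat p)-\inf_{p\in\mathcal P_r}L(p)\lesssim\psi_r .$$

The proof is in Appendix C. The next result shows that both theorems are sharp.

**Theorem 3.3 (Minimax risk bound).** *Let $d\ge8$ and $2J\le r\le\infty$. For every shock law there is a finitely supported $\mu$ such that, even when $\mu$ is known,*
$$\inf_{\hat p}\sup_{p_*\in\mathcal P_r}\mathbb E\,h^2(\hat p,p_*)\gtrsim\min\{1,\psi_r\}.$$

Under Assumption 1, the excess log loss equals $\mathrm{KL}(p_*,\hat p)$ and so dominates $h^2$. Hence, for $d\ge8$, $r\ge2J$ and $\psi_r\le1$, all three minimax risks have order
$$\min\Big\{\frac{rd\log(nJ/d)}{n},\ \sqrt{\frac{Jd\log(nJ/d)}{n}}\Big\}.$$
Types beyond the first $\sqrt{nJ/(d\Lambda)}$ therefore cost nothing. With unrestricted heterogeneity, the sample size needed for risk $\epsilon$, below a small universal constant, is
$$n\asymp \frac{Jd\log(J/\epsilon)}{\epsilon^2}.$$
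The menu size enters linearly, although it enters only logarithmically for a single type.

The proof is in Appendix D. It places alternatives on a grid and lets each type accept only the alternatives on one line. A typical family of lines can be recognized from its union. Each type then carries order $d\Lambda$ bits, which is exactly what Lemma 2.2 allows.

One might hope to do better by following individuals over several choices. In a *panel*, the $n$ observations are divided into fixed, known groups, and each group shares one taste drawn from $G$. Menus and shocks remain independent.

**Proposition 3.4 (Repeated choices).** *Let $d\ge3$. For every shock law and every grouping, there is a $\mu$ for which*
$$\inf_{\hat p}\sup_{G}\mathbb E\,h^2(\hat p,p_G)\gtrsim\min\{1,\sqrt{Jd/n}\}.$$

The proof is in Appendix E. Taking groups of size one also gives the rate for $3\le d<8$, up to a factor $\sqrt\Lambda$.

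### B. Gaussian attributes and bounded tastes

The preceding lower bounds use special menus and very large tastes. Assumption 2 excludes both and makes $f_G$ analytic. The slow rate nevertheless returns once the dimension is moderately large. Under that assumption, define
$$\mathcal M(n,d)=\inf_{\hat f}\sup_G\mathbb E\{\hat f(x)-f_G(x)\}^2 .$$

**Theorem 3.5.** *Suppose Assumption 2 holds and $3\le d\le n$.*

*(i) We have $\mathcal M(n,d)\lesssim\sqrt{d/n}$. For each $\alpha\ge1$ there is $c_\alpha>0$ such that $\mathcal M(n,d)\ge c_\alpha\sqrt{d/n}$ whenever $n\le d^\alpha$.*

*(ii) As $n\to\infty$, uniformly in $d$,*
$$\mathcal M(n,d)=n^{o(1)}\min\Big\{\frac{(\log n)^{d/2}}{n},\ \sqrt{\frac dn}\Big\}.$$

For example, if $d\sim\gamma\log n/\log\log n$, then
$$\mathcal M(n,d)=n^{-\max\{1-\gamma/2,\ 1/2\}+o(1)}.$$
Polynomial regression has the optimal exponent for $\gamma\le1$. For $\gamma\ge1$, the norm-based bound has the optimal exponent, and analyticity gives no polynomial gain.

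The proof is in Appendix F. Its lower bound draws about $\sqrt{n/d}$ tastes uniformly from the sphere and integrates by parts against one spherical harmonic component of $f_G$.

## IV. Conclusion and Further Remarks

We determined the distribution-free sample complexity of random-coefficient choice models and showed that maximum likelihood is minimax optimal in Hellinger distance. Three questions remain. First, our results are statistical, and we give no efficient algorithm for large $d$. Second, the bounds matching up to constants require $d\ge8$ and $r\ge2J$. Third, Theorem 3.5(ii) identifies the exponent but leaves a factor $n^{o(1)}$, and it covers only binary menus.

## Appendix

### A. Proofs of Lemmas 2.1 and 2.2

**Lemma 2.1.** Fix $(X,y)$ and put $p=p_G(y|X)$. We may assume $p>0$. Given the tastes, let $B$ be a sum of independent Bernoulli variables with means $p_{w_l}(y|X)$. Unconditionally, $B$ is binomial with parameters $(m,p)$. Conditional Jensen's inequality gives
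$$\mathbb E\frac1{1+\sum_lp_{w_l}(y|X)}\le\mathbb E\frac1{1+B}=\frac{1-(1-p)^{m+1}}{(m+1)p}.$$
Hence $\mathbb E(p/q)\le(m+J)/(m+1)$, and so $\mathbb E\log(p/q)\le J/m$. Averaging over $y\sim p_G(\cdot|X)$ and over $X$ gives $\mathbb E\,\mathrm{KL}(p_G,q)\le J/m$, which implies the Hellinger bound. ∎

**Lemma 2.2.** For each pair $j<k$, take at most $J^2/\tau$ quantiles of $\varepsilon_k-\varepsilon_j$ so that every open interval between or beyond them has probability at most $\tau/J^2$. Consider the affine functions
$$w\mapsto w^\top(x_{ij}-x_{ik})-t,$$
where $i\le N$, $j<k$, and $t$ is one of these quantiles. There are $M\le NJ^4/\tau$ of them. By the usual face count for hyperplane arrangements, they realize at most
$$\sum_{s\le d}2^s\binom Ms\le\{2e(1+M/d)\}^d$$
sign vectors in $\{-,0,+\}^M$. Let $\mathcal W$ contain one taste for each realized sign vector. Since $N\ge d$, its size is as claimed.

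Suppose $w$ and $w'$ have the same sign vector. Then $w^\top(x_{ij}-x_{ik})$ and $w'^\top(x_{ij}-x_{ik})$ are equal or lie in the same open interval. Under a common shock vector, the two tastes therefore compare $j$ and $k$ differently with probability at most $\tau/J^2$. The pairwise comparisons determine the choice, so a union bound finishes the proof. ∎

**Combining the two steps.** In Appendices B and C, set $m=\lceil\sqrt{nJ/(d\Lambda)}\rceil$. Then $m\ge2$, $\log m\lesssim\Lambda$, and
$$J/m+md\Lambda/n\le3\psi_\infty. \tag{2}$$
Given between $n$ and $2n$ menus, apply Lemma 2.2 with $\tau=m^{-2}$. Let $Q\subset\mathcal Q_m$ consist of the mixtures whose tastes lie in $\mathcal W$. Replacing each taste by its representative changes the numerator of (1) by at most $1/m$, and that numerator is at least one. Thus $\log|Q|\lesssim md\Lambda$, and every $q\in\mathcal Q_m$ has a $q'\in Q$ with
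$$|\log q(y|X)-\log q'(y|X)|\le1/m \tag{3}$$
for all $y$ and all the given menus.

### B. Proof of Theorem 3.1

Define
$$g_q(X)=2-2\sum_y\sqrt{q(y|X)p_*(y|X)}\in[0,2],\qquad \bar g_q=\frac1n\sum_ig_q(X_i).$$
Then $\mathbb Eg_q=h^2(q,p_*)$. On any menu where (3) holds, $|g_q-g_{q'}|\le2(1-e^{-1/(2m)})\le1/m$.

*Step 1: the observed menus.* Condition on $X_1,\dots,X_n$ and form $Q$. For $q'\in Q$,
$$\mathbb E\prod_i\sqrt{\frac{q'(y_i|X_i)}{p_*(y_i|X_i)}}=\prod_i\Big(1-\frac{g_{q'}(X_i)}2\Big)\le e^{-n\bar g_{q'}/2}.$$
Apply Markov's inequality, a union bound over $Q$, and then (3). With probability at least $1-\delta/2$, all $q\in\mathcal Q_m$ satisfy
$$\bar g_q\le L_n(q)-L_n(p_*)+\frac2m+\frac{2\log(2|Q|/\delta)}n. \tag{4}$$

*Step 2: new menus.* Let $Z=\sup_{q\in\mathcal Q_m}(\mathbb Eg_q-3\bar g_q)$. Take independent copies $X_i'$ of the menus and independent uniform signs $\xi_i$. Write $g_i=g_q(X_i)$ and $g_i'=g_q(X_i')$. Jensen's inequality, followed by random exchanges of $X_i$ and $X_i'$, yields
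$$\mathbb Ee^{nZ/4}\le\mathbb E\sup_q\exp\Big[\sum_i\Big\{\frac{\xi_i(g_i'-g_i)}2-\frac{g_i+g_i'}4\Big\}\Big].$$
Condition on the $2n$ menus and replace $\mathcal Q_m$ by the corresponding set $Q$. The exponent changes by at most $n/m$. For each fixed member of $Q$, the exponential has mean at most one, because
$$\mathbb E_\xi\, e^{\xi_i(g_i'-g_i)/2}\le e^{(g_i'-g_i)^2/8}\le e^{(g_i+g_i')/4}.$$
Hence $\mathbb Ee^{nZ/4}\le e^{n/m+Cmd\Lambda}$. By Markov's inequality and (2), with probability at least $1-\delta/2$,
$$h^2(q,p_*)\le3\bar g_q+C\{\psi_\infty+n^{-1}\log(2/\delta)\}\quad\text{for all }q\in\mathcal Q_m. \tag{5}$$

*Step 3: arbitrary mixtures.* Fix a sample on which (4) and (5) hold. Take any $G$ and draw $q$ as in Lemma 2.1. That lemma gives
$$\mathbb E_qL_n(q)\le L_n(p_G)+\frac Jm,\qquad h^2(p_G,p_*)\le\frac{2J}m+2\,\mathbb E_qh^2(q,p_*).$$
Substituting (5), (4) and (2) proves the first claim. Integrating over $\delta$ proves the second. ∎

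### C. Proof of Theorem 3.2

Given $n+1$ menus, we build a prior that does not depend on their order. Let $Q_0$ be the set $Q$ of Appendix A. For $r\ge1$, put $\tau=d/(nJ)$ and let $Q_r$ consist of the functions
$$\frac{2\tau+\sum_{l\le r}a_lp_{w_l}}{1+2J\tau}.$$
Here each $w_l$ ranges over the set from Lemma 2.2, and $a$ ranges over an $L_1$ $\tau$-net of the simplex with at most $(3/\tau)^r$ points. Then $\log|Q_r|\lesssim rd\Lambda$. Moreover, each $p\in\mathcal P_r$ has a $q\in Q_r$ with $q\ge p/(1+2d/n)$ on the given menus. The prior $\pi$ spreads mass $2^{-r-1}$ uniformly over $Q_r$ for each $r\ge0$.

To predict at $X$, build $\pi$ from $X_1,\dots,X_n,X$. Let $\hat p_t(\cdot|X)$ be the posterior predictive distribution given the first $t$ observations, and set $\hat p=(n+1)^{-1}\sum_{t=0}^n\hat p_t$.

Regard the test pair as observation $n+1$. Exchanging it with observation $t+1$ changes neither $\pi$ nor the joint law. Convexity and the chain rule therefore give
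$$(n+1)\,\mathbb EL(\hat p)\le\mathbb E\Big[-\log\sum_q\pi(q)\prod_{i=1}^{n+1}q(y_i|X_i)\Big].$$
We bound the sum below by a single term. For $p\in\mathcal P_r$ with $r$ finite, its approximant in $Q_r$ gives
$$\mathbb EL(\hat p)\le L(p)+2d/n+Crd\Lambda/n.$$
For any $p\in\mathcal P_\infty$, Lemma 2.1 and (3) supply a member of $Q_0$ whose average loss on the $n+1$ observations exceeds that of $p$ by at most $(J+1)/m$. By (2), $\mathbb EL(\hat p)\le L(p)+C\psi_\infty$. ∎

### D. Proof of Theorem 3.3

Let $\psi=\min\{1,\psi_r\}$, and let $C_0$ be a large universal constant. Put
$$H=\lceil C_0/\psi\rceil,\quad K=\big\lfloor\sqrt{H(J-1)/2}\big\rfloor,\quad m=\min\{r-J,\lfloor K^2/100\rfloor\},\quad D=\lfloor(d-2)/6\rfloor.$$
For large $C_0$ we have $K^2\ge C_0J/(8\psi)$, and hence $m\ge\min\{r/2,J/\psi\}\ge J$. Also $D\ge d/13$, and $K^2\ge J/\psi_\infty\ge(nJ/d)^{1/4}$ gives $\log K\ge\Lambda/8$. The definition of $\psi$ implies $n\psi\le d\Lambda\min\{r,J/\psi\}\le2md\Lambda$. Therefore
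$$n/H\le(208/C_0)\,mD\log K. \tag{6}$$

*Step 1: a code made of lines.* In the grid $[K]\times[H(J-1)]$, consider the lines
$$\{(s,as+b):s\in[K]\},\qquad a\in[K],\ b\in[100m].$$
They fit in the grid because $as+b\le2K^2$. There are at most $K^3$ lines, at most $K$ pass through any cell, and two distinct lines share at most one cell.

A *configuration* picks, for each $l\in[m]$, one of the $100K$ lines with $100(l-1)<b\le100l$. Call it *good* if every line, picked or not, meets at most $K/2$ picked lines other than itself.

In a uniformly random configuration, the number of other picked lines meeting a fixed line is a sum of independent indicators with mean at most $K/100$. By Chernoff's bound, it exceeds $K/2$ with probability at most $(e/50)^{K/2}$. For large $C_0$, a union bound shows that at least half of all configurations are good.

View a $D$-tuple of good configurations as a word of length $mD$ over $100K$ symbols. A Hamming ball of radius $mD/2$ contains at most $2^{mD}(100K)^{mD/2}$ words. Greedy selection yields a set $\Omega$ of such tuples, any two differing in at least $mD/2$ positions, with
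$$|\Omega|\ge\frac{2^{-D}(100K)^{mD}}{2^{mD}(100K)^{mD/2}}\ge K^{mD/2}. \tag{7}$$

*Step 2: menus and tastes.* Use $D$ blocks of six coordinates and two extra coordinates. Set any remaining coordinates to zero. Let $\mu$ be uniform on $DKH$ menus indexed by $(i,s,u)\in[D]\times[K]\times[H]$.

In menu $(i,s,u)$, alternative $j<J$ represents the cell $(s,t)$ of grid $i$, where $t=(u-1)(J-1)+j$. Its attributes are $(1,s,t,s^2,st,t^2)$ in block $i$ and zero in the other blocks. Alternative $J$ is zero in every block. In the extra coordinates, each alternative $j\le J$ has $v_j=(\cos(2\pi j/J),\sin(2\pi j/J))$.

For $\omega\in\Omega$, give equal mass to the following $m+J\le r$ tastes.

- For each $l\le m$, one taste is zero in the extra coordinates. In block $i$ it has the coefficients of $\frac12-(t-as-b)^2$, where $(a,b)$ is line $l$ of configuration $i$. It strictly prefers the cell on that line when the cell is offered, and alternative $J$ otherwise.
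- For each $j\le J$, one taste equals $v_j$ in the extra coordinates and is zero elsewhere. It always strictly prefers alternative $j$.

Multiply all tastes by $\eta\to\infty$. For any shock law, the choice probabilities converge to
$$p_\omega=\frac{1+c_\omega}{m+J},$$
where $c_\omega$ counts the tastes of the first kind that prefer the given alternative. The sample space is finite, so the Hellinger risk of a fixed estimator is continuous in $p_*$. It therefore suffices to prove the bound for these limits.

*Step 3: separation.* Suppose $\omega$ and $\omega'$ differ in position $(i,l)$. The line that $\omega'$ picks there is not picked by configuration $i$ of $\omega$. By goodness, $c_\omega=0$ on at least $K/2$ of its cells. Summing over positions, the cells with $c_\omega=0$ satisfy $\sum c_{\omega'}\ge mDK/4$. Since $(\sqrt{1+c}-1)^2\ge c/6$ for integers $c\ge0$,
$$h^2(p_\omega,p_{\omega'})\ge\frac{mDK/4}{6(m+J)DKH}\ge\frac1{48H}. \tag{8}$$

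*Step 4: information.* Let $p_0$ give probability $1/(m+J)$ to each $j<J$, and probability $(m+1)/(m+J)$ to $J$. Alternative $J$ contributes a nonpositive term to $\mathrm{KL}(p_\omega,p_0)$. Over the cells, $\sum c_\omega=mDK$, and goodness gives $\sum c_\omega(c_\omega-1)\le mDK/2$. Using $\log(1+c)\le c$, we obtain
$$\mathrm{KL}(p_\omega,p_0)\le\frac{\sum c_\omega(1+c_\omega)}{(m+J)DKH}\le\frac3H.$$

The divergence of the whole sample is thus at most $3n/H$. By (6), (7) and Fact 1, every estimator of $\omega$ errs with probability at least $1/2$ when $C_0$ is large. Apply this to the $p_\omega$ nearest to $\hat p$. By (8), the average of $\mathbb E\,h^2(\hat p,p_\omega)$ over $\Omega$ is at least $1/(384H)\gtrsim\psi$. ∎

### E. Proof of Proposition 3.4

Put $D=\lfloor d/3\rfloor$, $H=\lceil\sqrt{2n/\{D(J-1)\}}\rceil$ and $m=H(J-1)$. Let $\mu$ be uniform on menus $(i,u)\in[D]\times[H]$. Alternative $j<J$ has attributes $(1,t,t^2)$ in block $i$, where $t=(u-1)(J-1)+j$, and zeros elsewhere. Alternative $J$ is zero.

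Draw independent fair bits $\omega_{il}$ for $i\le D$ and $l\le m$. Let $G$ be uniform on $m$ tastes, where taste $l$ has utility $\omega_{il}-\frac12-(t-l)^2$ in block $i$. Pass to the limit of large tastes as in Appendix D. Alternative $t$ of block $i$ is then chosen with probability $\omega_{it}/m$.

Reveal to the learner the index $l$ of every individual. The bit $\omega_{il}$ affects the data only if some observation pairs taste $l$ with the one menu of block $i$ that contains $t=l$. This has probability at most $n/(mDH)\le1/2$. Otherwise the bit is fair given the data, and any estimate of $\sqrt{\omega_{il}/m}$ has mean squared error at least $1/(4m)$. The Bayes risk is therefore at least
$$\frac1{DH}\cdot Dm\cdot\frac12\cdot\frac1{4m}=\frac1{8H}\gtrsim\min\{1,\sqrt{Jd/n}\}.\qquad∎$$

### F. Proof of Theorem 3.5

We first recall standard facts about spherical harmonics. Let $N_k$ be the dimension of the harmonics of degree $k$ on $\mathbb S^{d-1}$. They are eigenfunctions of $-\Delta$ with eigenvalue $\lambda_k=k(k+d-2)$. The projection onto them has kernel $N_kP_k(w^\top w')$, where $P_k$ is the Gegenbauer polynomial normalized by $P_k(1)=1$. If $t=w^\top w'$ for independent uniform $w,w'$, then $|P_k(t)|\le1$, and the $P_k(t)$ are orthogonal with $\mathbb EP_k(t)^2=1/N_k$. A continuous positive semidefinite kernel depending only on $w^\top w'$ has nonnegative coefficients in the $P_k$.

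Put $\phi=\sigma-\frac12$, and define $b_k\ge0$ by
$$\kappa(w^\top w'):=\mathbb E_x\,\phi(w^\top x)\phi(w'^\top x)=\sum_kb_kP_k(w^\top w').$$

**Lemma F.1.** *For every $k\ge1$, $\mathcal M(n,d)\gtrsim\min\{b_k\sqrt{d/n},\ N_k/n\}$.*

*Proof.* We may assume $b_k>0$. Let $\phi_k(\cdot,x)$ be the degree-$k$ component of $w\mapsto\phi(w^\top x)$. Projecting $\kappa$ in both arguments gives
$$\mathbb E_x\,\phi_k(w,x)\phi_k(w',x)=b_kP_k(w^\top w'). \tag{9}$$
Let $W=(w_1,\dots,w_m)$ be uniform on $(\mathbb S^{d-1})^m$. Put mass $1/2$ at the taste $0$ and mass $1/(2m)$ at each $w_l$. The regression function and its degree-$k$ component are
$$f_W(x)=\frac12+\frac1{2m}\sum_l\phi(w_l^\top x)\in\Big[\frac14,\frac34\Big],\qquad F(x)=\frac1{2m}\sum_l\phi_k(w_l,x).$$
All derivatives below are taken in $W$ on the product of spheres. We have $\Delta F=-\lambda_kF$ and $\mathbb E[f_WF]=\mathbb EF^2=b_k/(4m)$.

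Let $\mathcal L(W)$ be the likelihood of the observed choices. At an independent test point $x$, define
$$Z=\frac{\operatorname{div}(\mathcal L\,\nabla F(x))}{\mathcal L}=-\lambda_kF(x)+\nabla\log\mathcal L\cdot\nabla F(x).$$
For fixed data, an estimator $\hat f$ does not depend on $W$. We may take it to have values in $[0,1]$. Integration by parts gives
$$\mathbb E[\{\hat f(x)-f_W(x)\}Z]=\mathbb E[\nabla f_W(x)\cdot\nabla F(x)]=\frac{\lambda_kb_k}{4m}. \tag{10}$$
Given $W$, the scores of the observations are independent and centered. Also $f_W(1-f_W)\ge3/16$. With $x'$ an independent copy of $x$, it follows that
$$\mathbb EZ^2\le\frac{\lambda_k^2b_k}{4m}+\frac{16n}3\,\mathbb E\{\nabla f_W(x')\cdot\nabla F(x)\}^2 .$$

The inner product equals $(4m^2)^{-1}\sum_lU(w_l)$, where $U(w)=\nabla_w\phi(w^\top x')\cdot\nabla_w\phi_k(w,x)$. The summands are independent and identically distributed given $x,x'$. Since $|\sigma'|\le1/4$ and $x'$ is isotropic,
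$$\mathbb EU^2\le\frac{1}{16}\mathbb E\|\nabla_w\phi_k(w,x)\|^2=\frac{\lambda_kb_k}{16}.$$
Another integration by parts gives $\mathbb E_wU=\lambda_k\mathbb E_w[\phi_k(w,x')\phi_k(w,x)]$. Squaring and using (9),
$$\mathbb E_{x,x'}(\mathbb E_wU)^2=\lambda_k^2b_k^2\,\mathbb EP_k(t)^2=\lambda_k^2b_k^2/N_k.$$
Combining these bounds,
$$\mathbb EZ^2\le\frac{\lambda_k^2b_k}{4m}+\frac{n\lambda_kb_k}{48m^3}+\frac{n\lambda_k^2b_k^2}{3m^2N_k}.$$
The Cauchy–Schwarz inequality applied to (10) now yields
$$\mathbb E\{\hat f(x)-f_W(x)\}^2\ge\Big(\frac{4m}{b_k}+\frac n{3m\lambda_kb_k}+\frac{16n}{3N_k}\Big)^{-1}.$$
Take $m=\lceil\sqrt{n/d}\rceil$ and use $\lambda_k\ge d-1$. ∎

**Lemma F.2.** *For each odd $\ell=2j+1$ there is a $k\ge1$ with*
$$b_k\ge\frac{e^{-8\sqrt\ell}}{2\pi\ell^3},\qquad N_k\ge\frac1\ell\prod_{i=0}^{j-1}\frac{2i+d}{2i+1}.$$

*Proof.* Let $\theta,\theta'$ be independent copies of $(1+4\zeta^2)^{-1/2}$. Fact 3 and the Gaussian orthant formula give
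$$\kappa(t)=\frac1{2\pi}\mathbb E\arcsin(\theta\theta't).$$
The Taylor coefficients of $\arcsin$ are nonnegative, and that of order $\ell$ is $\binom{2j}{j}4^{-j}/\ell\ge\ell^{-2}$. The event $\zeta\le\ell^{-1/4}$ has probability at least $e^{-2\sqrt\ell}$, and on it $\theta^\ell\ge e^{-2\sqrt\ell}$. So the coefficient of $t^\ell$ in $\kappa$ is at least $e^{-8\sqrt\ell}/(2\pi\ell^2)$.

Every power of $w^\top w'$ is a positive semidefinite kernel. In particular, $t^\ell=\sum_{k=1}^\ell a_kP_k(t)$ with $a_k\ge0$ and $\sum_ka_k=1$. There is no constant term because $\ell$ is odd. Choose $k$ with $a_k\ge1/\ell$. The other powers contribute nonnegatively to $b_k$, so the first bound follows. For the second, use
$$\frac1\ell\le a_k=N_k\,\mathbb E[t^\ell P_k(t)]\le N_k\,\mathbb Et^{2j}=N_k\prod_{i=0}^{j-1}\frac{2i+1}{2i+d}.\qquad∎$$

**Lower bounds.** For (i), take $j=\lceil\alpha\rceil$ in Lemma F.2. Then $b_k$ and $N_k/d^\alpha$ are bounded below by positive constants depending only on $\alpha$. Lemma F.1 gives the claim.

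For (ii), take $j=\lceil(\log n)^2/\log\log n\rceil$, so that $b_k\ge n^{-o(1)}$. The product in Lemma F.2 increases with $d$, and
$$\prod_{i<j}\frac{2i+d}{2i+1}\ge\exp\Big(\sum_{i<j}\frac{d-1}{2i+d}\Big)\ge\Big(1+\frac{2j}d\Big)^{(d-1)/2}.$$
Let $d_n=\lceil2\log n/\log\log n\rceil$, so that $(\log n)^{d_n/2}\ge n$. For large $n$ and $d\le d_n$, we have $2j/d\ge(\log n)/2$. Hence $N_k\ge n^{-o(1)}(\log n)^{d/2}$. For $d>d_n$, monotonicity of the product gives $N_k\ge n^{1-o(1)}$. In both cases Lemma F.1 yields the stated bound.

**Upper bounds.** Let $\hat f$ be the least squares estimator over all $f_G$. We apply symmetrization and contraction, then the fact that $G$ has mass one, and then contraction again. With $x_i$ now denoting the $i$th observed attribute difference,
$$\mathbb E\|\hat f-f_G\|^2\lesssim\mathbb E\sup_{\|w\|_2\le1}\Big|\frac1n\sum_i\xi_i\phi(w^\top x_i)\Big|\lesssim\mathbb E\Big\|\frac1n\sum_i\xi_ix_i\Big\|_2\le\sqrt{\frac dn}.$$
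This completes (i), and also (ii) for $d>d_n$.

Now let $d\le d_n$ and $B=3\sqrt{\log n}$. For large $n$, Gaussian concentration gives $\mathbb P(\|x\|_2>B)\le n^{-2}$. The function $\sigma$ is analytic and bounded by one on the strip $|\operatorname{Im}z|\le\pi/2$. By Bernstein's approximation theorem, some polynomial of degree $s$ approximates it on $[-B,B]$ within $2B(1+1/B)^{-s}$. This error is at most $1/n$ for some $s\lesssim(\log n)^{3/2}$.

Integrating over $G$ shows that $f_G$ is within $1/n$ of a polynomial of degree $s$ on the ball $\|x\|_2\le B$. These polynomials, multiplied by the indicator of the ball, form a linear space of dimension
$$\binom{s+d}d\le(\log n)^{d/2}\Big(\frac{C\log n}d\Big)^d=n^{o(1)}(\log n)^{d/2},$$
where the last step uses $d\le d_n=o(\log n)$. Fact 2 gives $\mathcal M(n,d)\le n^{o(1)}(\log n)^{d/2}/n$, which completes the proof. ∎
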